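# Sharp Rates for the Inverse Network in Extended Fiducial Inference with Tanh Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended fiducial inference (EFI) recovers parameters from imputed errors by averaging the outputs of a neural network over the $n$ observations. Kim and Liang (2025) give conditions under which this averaged inverse is consistent for models with $p=O(n^\zeta)$ parameters, $\zeta<1$. We determine the best accuracy it can have in their treatment-effect model, with Gaussian covariates and errors and with tanh networks of fixed hidden widths. The first-layer weights range over a small fixed ball, the other parameters are known and generic, and the treatment network narrows sufficiently after its first hidden layer. If $p\asymp n^\zeta$ and $1/\zeta$ is not an integer, the least mean squared error under the fiducial distribution is $(p/n)^{\lceil1/\zeta\rceil+1}$, up to logarithms. The lower bound holds for inverse networks of every size. Among networks whose average stays near the parameter ball, the least fitting energy is $p^3/n^2$, up to logarithms, when $\zeta>1/2$. It tends to zero if and only if $\zeta<2/3$.

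## 1 Introduction

Consider the data-generating equations
$$
y_i=c(x_i)+\tau(x_i)t_i+\sigma z_i,\qquad i=1,\dots,n,\tag{1}
$$
where $x_i\in\mathbb R^d$ holds the covariates, $t_i\in\{0,1\}$ is the treatment and $z_i$ is a random error. The function $c$ is the mean control response, and $\tau$ is the conditional average treatment effect.

The Double-NN method of Kim and Liang (2025) models $c$ and $\tau$ by neural networks with parameter $\theta\in\mathbb R^p$ and applies EFI (Liang, Kim and Sun, 2024). It imputes the errors and maps them to $\theta$ through
$$
G(z)=\frac1n\sum_{i=1}^n g(y_i,x_i,t_i,z_i),\tag{2}
$$
where $g$ is a further network. Their Theorem 3.1 asserts that the learned $G$ is consistent for the inverse function. It covers $p=O(n^\zeta)$ with $\zeta<1$, including the "large" models with $\zeta\ge1/2$.

Their derivation of the fiducial distribution uses more than consistency. It treats $G$ as solving (1), with zero energy, along the solution manifold. Universal approximation does not supply this property, because it applies to $g$ and not to the average (2). We therefore ask how accurate (2) can be when $g$ is arbitrary. Under the assumptions of Section 3.1, we obtain the following answers.

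(i) The optimal mean squared error is $(p/n)^{\lceil1/\zeta\rceil+1}$, up to logarithms, whenever $1/\zeta$ is not an integer. For $\zeta>1/2$, the best root mean squared error is thus $(p/n)^{3/2}$.

(ii) The optimal fitting energy tends to zero exactly when $\zeta<2/3$. Repeating the averaging step a bounded number of times restores the range $\zeta<1$.

We know of no earlier lower bound for the EFI inverse network, but several lines of work are close. Sums of univariate functions of fixed smooth maps form a thin class (Vitushkin and Henkin, 1967), and sums of ridge functions satisfy differential equations (Diaconis and Shahshahani, 1984). We make this classical idea quantitative by integrating by parts, as in the van Trees inequality (Gill and Levit, 1995).

Ghorbani et al. (2021) found that the error of random-feature models drops in steps at integer powers of the dimension, and we use their Gram matrix estimate. Their bounds give no obstruction for a linear target, whereas our target is the identity map of $\theta$. Wagstaff et al. (2019) bound the latent dimension needed for sum pooling followed by an outer map, which (2) lacks. The exponent $2/3$ also appears in a sufficient condition for the jackknife (Lin et al., 2024). Here it is a sharp limit for a whole class of procedures.

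Section 2 reviews EFI, Section 3 states the results, Section 4 illustrates the mechanism, and Section 5 concludes. The proofs are in the Appendix.

## 2 A Brief Review of EFI

Write (1) as $y=f(\theta)+\sigma z$, with $\theta\in\Theta$ and $\sigma$ known. The errors compatible with the data form the set
$$
\mathcal Z_n=\{z(\theta):\theta\in\Theta\},\qquad z(\theta)=\{y-f(\theta)\}/\sigma .
$$
The extended fiducial distribution restricts the error density to $\mathcal Z_n$, relative to surface measure, and transfers it to $\Theta$ by the inverse function (Kim and Liang, 2025, equations (19)–(20)). Suppose the errors are standard normal and $f$ is an injective immersion with Jacobian $J$. The area formula then gives
$$
\mu(d\theta)\propto \exp\{-|y-f(\theta)|^2/(2\sigma^2)\}\,\det\{J(\theta)^\top J(\theta)\}^{1/2}\,d\theta .\tag{3}
$$
Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ is the operator norm.

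For given data, (2) has the form $G(z)=n^{-1}\sum_i g_i(z_i)$. We allow all continuous $g_i:\mathbb R\to\mathbb R^p$, chosen with knowledge of the entire dataset. This includes every network, however it was trained. Conversely, when the $x_i$ are distinct, one network can approximate any such family uniformly on compact sets.

The EFI energy, with penalty coefficient $\eta\ge0$, is
$$
U(z)=|y-f(G(z))-\sigma z|^2+\eta\sum_{i=1}^n|g_i(z_i)-G(z)|^2 .
$$
We call its first term the fitting energy.

## 3 Limits of EFI for Large Models

### 3.1 Setting

Fix $\zeta\in(0,1)$ and put $m=\lceil1/\zeta\rceil\ge2$. Let $c$ and $\tau$ be fully connected tanh networks with linear outputs, whose depths and hidden widths do not depend on $n$. Their first hidden layers have $q_c$ and $q_\tau$ neurons, and $q=q_c+q_\tau$. Let $w$ be the width of the next layer of the $\tau$-network, so that $w=1$ if it has only one hidden layer.

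The unknown parameter is the matrix $\theta\in\mathbb R^{q\times d}$ of first-layer weights, with row blocks $\theta_c$ and $\theta_\tau$. Thus $p=qd$.

**Assumption 1.** The biases, the remaining weights and $\sigma$ are fixed and known, and they lie outside a Lebesgue-null set specified in Lemmas S1 and S2. The hidden widths of the $\tau$-network are non-increasing, and $q_\tau\ge q_0(m,w)$. Here $q_0(2,w)=2w+8$, and $q_0(m,w)$ for $m\ge3$ is given in the proof of Lemma S2.

**Assumption 2.** The observations are i.i.d., with $x_i\sim N(0,I_d)$ and $d\asymp n^\zeta$. The true errors $z_i^*\sim N(0,1)$ are independent of $(x_i,t_i)$. The propensity score $e(x)$ is bounded away from $0$ and $1$. The true parameter satisfies $\theta^*\theta^{*\top}=\Sigma_0$ for a fixed positive definite $\Sigma_0$. Finally, $\Theta=\{|\theta-\theta^*|\le\rho\}$ for a sufficiently small constant $\rho>0$.

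For $\zeta\ge1/2$, one hidden layer of ten neurons meets the width condition. The restriction to $\Theta$ removes the symmetries of the networks. With probability tending to one, it makes $f$ an injective immersion (Lemma S3), so that an exact inverse exists and (3) holds.

### 3.2 Accuracy of the Inverse Mapping

Define
$$
\mathcal R_n=\inf_{g_1,\dots,g_n}\int|G(z(\theta))-\theta|^2\,\mu(d\theta).
$$

**Theorem 1.** *Suppose Assumptions 1–2 hold.*

*(i) There is a constant $C$ such that, with probability tending to one, $\mathcal R_n\le(p/n)^{m+1}(\log n)^C$.*

*(ii) If $1/\zeta$ is not an integer, then for every $\beta>0$ there is $c_0>0$ such that, for all large $n$,*
$$
P\{\mathcal R_n\ge c_0(p/n)^{m+1}\}\ge1-\beta .
$$

### 3.3 The Least Energy

Let $\mathcal U_n(\eta)$ be the infimum of $\int U(z(\theta))\,\mu(d\theta)$ over families with $|G(z(\theta))-\theta^*|\le2\rho$ on $\Theta$. This constraint prevents the output from switching between equivalent copies of the parameter.

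**Theorem 2.** *Suppose Assumptions 1–2 hold, and put*
$$
a_n(\eta)=\min\{p,\ n(p/n)^{m+1}+\eta p^2\}.
$$
*Both parts of Theorem 1 hold, simultaneously for all $\eta\ge0$, with $\mathcal U_n(\eta)$ in place of $\mathcal R_n$ and $a_n(\eta)$ in place of $(p/n)^{m+1}$. In particular, $\mathcal U_n(0)\to0$ in probability if and only if $\zeta<2/3$.*

For $\zeta>2/3$, the least energy therefore diverges at least as fast as $p^3/n^2$, for every choice of $\eta$.

**Remark 1.** Theorem 1 also constrains samplers whose imputed errors leave $\mathcal Z_n$. Given the data, let $z$ be any random vector for which $\theta=G(z)$ has law $\mu$. Suppose $G$ is $L/\sqrt n$-Lipschitz, which is the scale of the exact inverse. Then $|G(z(\theta))-\theta|\le L|z(\theta)-z|/\sqrt n$, while the fitting energy equals $\sigma^2|z(\theta)-z|^2$. The mean fitting energy is therefore at least $\sigma^2n\mathcal R_n/L^2$.

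## 4 An Illustrative Example

Some width condition is necessary. Let $c=0$ and $\tau(x)=\tanh(\theta x)$, a single neuron. Each treated observation gives
$$
\operatorname{artanh}(y_i-\sigma z_i)=\theta x_i .
$$
The least squares solution of these equations has the form (2). It is exact whenever the treated covariates span $\mathbb R^d$.

With several neurons, write $\tau(x)=\varphi(\theta x)$. If $h=g\circ\varphi$ and $v\perp\nabla\varphi$, then
$$
v^\top(\nabla^2h)v=g'(\varphi)\,v^\top(\nabla^2\varphi)v .
$$
Where the level sets of $\varphi$ are curved, an observation that contributes slope to $G$ must also contribute curvature. These contributions lie along the matrices $x_ix_i^\top$, which cannot cancel when $n$ is much smaller than $d^2$. The identity map, however, has slope and no curvature. The lower bound quantifies this conflict.

The conflict disappears if the average is fed back into $g$. With $J_*=J(\theta^*)$, define
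$$
\theta^{(0)}=\theta^*,\qquad \theta^{(s+1)}=\theta^{(s)}+(J_*^\top J_*)^{-1}J_*^\top\{y-\sigma z-f(\theta^{(s)})\}.
$$
Each step is an average of functions of $(y_i,x_i,t_i,z_i,\theta^{(s)})$.

**Proposition 1.** *Under Assumptions 1–2, for any fixed integer $K>4\zeta/(1-\zeta)$, the $\mu$-mean fitting energy of $\theta^{(K)}$ tends to zero in probability.*

Like Theorem 1(i), this describes what an architecture can represent. Both constructions use $\theta^*$.

## 5 Discussion

In this setting, a single average suffices for consistency throughout $\zeta<1$, but it can approach zero energy only for $\zeta<2/3$. Making the inverse network wider or deeper does not move this boundary.

The results do not show that training finds the optimal network. Nor do they show that marginal intervals fail when $\zeta>2/3$, since the optimal error is still smaller than $\sqrt{p/n}$. They show that a justification of EFI in that range must allow for an energy that diverges under the fiducial distribution.

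We have not treated unknown $\sigma$, unknown upper layers or growing hidden widths. The width condition also excludes the two equal hidden layers used in the experiments of Kim and Liang (2025).

## Appendix: Theoretical Proofs

### §1 Outline of the Proof

In §2 we establish two properties of tanh networks, and in §3 we control the design and $\mu$. In §4 we derive a differential equation satisfied by every averaged inverse and obtain the lower bounds. In §5 we construct the matching inverse.

Put $\delta=\theta-\theta^*$ and $r=\sqrt{p/n}$. The letters $c,C$ now denote positive constants independent of $n$, and $E_\mu$ is integration against $\mu$. We have
$$
f_i(\theta)=\varphi_{t_i}(\theta x_i),\qquad \varphi_t(u)=\varphi^c(u_c)+t\varphi^\tau(u_\tau).
$$
These functions extend holomorphically to a strip $|\operatorname{Im}u|\le c$, on which they and each of their derivatives are bounded. After rotating the covariates, we may take $\theta^*=(\Sigma_0^{1/2},0)$ and write $x=(\xi,x')$ with $\xi\in\mathbb R^q$.

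### §2 Two Properties of Tanh Networks

Let $s_k=\tanh(u_k+b_k)$ denote the first-layer outputs, and let $\ell=\nabla\varphi_1$.

**Lemma S1.** *For almost all values of the known weights, the functions $\ell(u)^\alpha u^\beta$, $\alpha,\beta\in\mathbb N^q$, are linearly independent.*

*Proof.* The partial derivatives of $\varphi_1$ with respect to $s$, at $s=(1,\dots,1)$, are analytic in the weights. They are positive when all weights are positive, so they are almost always nonzero. For $v\in(0,\infty)^q$ we then have $\ell_k(\lambda v)\sim C_ke^{-2\lambda v_k}$ as $\lambda\to\infty$, with $C_k\ne0$.

Suppose $\sum_\alpha P_\alpha\ell^\alpha=0$ for finitely many nonzero polynomials $P_\alpha$. Choose $v$ so that the numbers $\alpha\cdot v$ are distinct and no $P_\alpha(\lambda v)$ vanishes identically. The term with the smallest $\alpha\cdot v$ dominates, which is a contradiction. ∎

**Lemma S2.** *Under the width conditions of Assumption 1, the following holds for almost all values of the known weights. There are a smooth vector-valued function $\kappa$ on $\mathbb R^{q_\tau}$, bounded together with each derivative, and smooth order-$m$ tensor fields $B_k$ on $\{\kappa\neq0\}$ such that:*

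*(a) $\partial_kh=\langle B_k,\nabla^mh\rangle$ for every $h=g\circ\varphi^\tau$ with $g$ smooth;*

*(b) $|\nabla^jB_k|\le C|\kappa|^{-j-1}$ for $0\le j\le m$;*

*(c) $\int|\kappa(u)|^{-2m-2}e^{-a|u|^2}du<\infty$ for every $a>0$.*

*Proof.* Write $\varphi=\varphi^\tau=\Gamma(s)=\Psi(As)$, where $A\in\mathbb R^{w\times q_\tau}$ is the next weight matrix, with columns $A_k$. In both cases below, $B_k$ is linear in $\kappa/|\kappa|^2$, with coefficients that are bounded together with their derivatives. This gives (b).

*The case $m=2$.* Put
$$
N=|\nabla\varphi|^2I-\nabla\varphi\nabla\varphi^\top,\qquad \kappa=N(\nabla^2\varphi)N,\qquad B_k=\partial_k\varphi\,\frac{N\kappa N}{|\kappa|^2}.
$$
Since $\nabla^2h=g''\nabla\varphi\nabla\varphi^\top+g'\nabla^2\varphi$ and $N\nabla\varphi=0$, part (a) holds.

For almost all weights, every later weight matrix has full row rank, so $\nabla\Psi$ never vanishes. Also, any $w$ columns of $A$ are independent, so at most $w-1$ entries of $\nabla\Gamma=A^\top\nabla\Psi$ vanish. By compactness, at least $q_\tau-w+1\ge w+9$ entries have modulus at least $c$ at every point of $[-1,1]^{q_\tau}$.

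The matrix $\nabla^2\varphi$ differs from
$$
\Delta=\operatorname{diag}\{-2s_k(1-s_k^2)\partial_k\Gamma\}
$$
by a matrix of rank at most $w$. Hence its compression $\kappa/|\nabla\varphi|^4$ differs from $\Delta$ by a matrix of rank at most $w+2$. By Weyl's inequality, the norm of the compression is at least the $(w+3)$th largest $|\Delta_{kk}|$.

Let $s_{(7)}$ be the seventh smallest $|s_k|$. From the $w+9$ indices above, discard the six with the smallest $|s_k|$. Since $1-s_k^2\ge ce^{-2|u|}$, we obtain
$$
|\kappa|\ge ce^{-10|u|}s_{(7)},\qquad s_{(7)}^{-6}\le C\sum_{|S|=7}\{1+|(u+b)_S|^{-6}\}.
$$
The function $|v|^{-6}$ is locally integrable on $\mathbb R^7$, which proves (c).

*The case $m\ge3$.* Let $H=g\circ\Psi$ and $N=\binom{w+m}{m}-1$. Faà di Bruno's formula gives
$$
\partial_k^mh=\sum_{1\le|\alpha|\le m}\frac{|\alpha|!}{\alpha!}\,\pi_{|\alpha|}(s_k)\,A_k^\alpha\,\partial^\alpha H ,
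$$
where $\pi_j$ is a polynomial of degree exactly $m+j$. Its leading terms cannot cancel, because $\tanh^{(l)}$ is a polynomial in $\tanh$ of degree $l+1$ with leading coefficient $(-1)^ll!$.

A block $S$ of $N$ neurons thus gives $N$ linear equations in the $N$ quantities $\partial^\alpha H$. The functions $\pi_{|\alpha|}(s_k)A_k^\alpha$ of $(s_k,A_k)$ are linearly independent. For almost every $A$, the determinant $\kappa_S$ of the system is therefore a nonzero polynomial in $s_S$ of degree at most $2mN$.

Take $N'=4m(m+1)N+1$ disjoint blocks, set $q_0(m,w)=NN'$, and let $\kappa=(\kappa_S)_S$. Cramer's rule expresses $\kappa_S\nabla H$ linearly in the $\partial_k^mh$, with coefficients polynomial in $s$. Multiply by $\kappa_S/|\kappa|^2$ and sum over $S$. Since $\partial_kh=(1-s_k^2)A_k^\top\nabla H$, this proves (a).

A nonzero polynomial $P$ of degree at most $D$ on a cube satisfies $\operatorname{Leb}\{|P|\le\varepsilon\}\le C_P\varepsilon^{1/D}$ (Carbery and Wright, 2001). The image of $e^{-a|u|^2}du$ under $u\mapsto s$ has bounded density. It therefore gives $\{|\kappa|\le\varepsilon\}$ mass at most $C\varepsilon^{N'/(2mN)}$. The exponent exceeds $2m+2$, which proves (c). ∎

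### §3 The Design and the Fiducial Distribution

**Lemma S3.** *The following hold with probability tending to one.*

*(a) $d/2\le|x_i|^2\le2d$ for all $i$, and $\sum_i(1+|z_i^*|)x_ix_i^\top\preceq CnI$.*

*(b) For all $R\le1$ and all $\theta,\theta'$ within distance $R$ of $\theta^*$,*
$$
|f(\theta)-f(\theta')-J_*(\theta-\theta')|^2\le Cn(\sqrt R+d/n)|\theta-\theta'|^2,\tag{S1}
$$
*with $C$ independent of $\rho$. Within distance $2\rho$ of $\theta^*$,*
$$
cn|\theta-\theta'|^2\le|f(\theta)-f(\theta')|^2\le Cn|\theta-\theta'|^2 .\tag{S2}
$$

*(c) If $m>1/\zeta$, then $\Omega=((x_i^\top x_j)^m)_{i,j\le n}\succeq cd^mI$.*

*Proof.* Let $X$ be the design matrix. For a fixed diagonal matrix $\Delta$, Chevet's inequality and Gaussian concentration give
$$
P\{\|\Delta X\|>|\Delta|+(\sqrt d+s)\|\Delta\|\}\le e^{-s^2/2}.
$$
Applied conditionally on $z^*$, this and chi-square tail bounds prove (a). A union bound also gives, simultaneously for all nonempty sets $S$ of rows,
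$$
\|X_S\|^2\le C\{d+|S|\log(en/|S|)\}\le C(d+\sqrt{n|S|}).
$$

The left side of (S1) is at most
$$
C\sum_i\min\{1,|\delta x_i|^2+|\delta'x_i|^2\}\,|(\theta-\theta')x_i|^2 .
$$
The minimum exceeds $R$ for at most $CnR$ indices. Splitting the sum at this set proves (S1).

For $\gamma=(\gamma_1,\gamma_2)$, partitioned like $x$, and $\ell=\ell(\Sigma_0^{1/2}\xi)$, overlap and Lemma S1 give
$$
E\,t(\ell^\top\gamma x)^2\ge c\{E(\ell^\top\gamma_1\xi)^2+E|\gamma_2^\top\ell|^2\}\ge c|\gamma|^2 .
$$
The rows of $J_*$ are i.i.d. and sub-Gaussian, so $J_*^\top J_*/n$ is within $O_P(r)$ of its mean in operator norm (Vershynin, 2012, Remark 5.40). Together with (S1), this proves (S2) for small $\rho$.

For (c), let $Q_j$ be the Gegenbauer polynomials of the unit sphere in $\mathbb R^d$, with $Q_j(1)=1$, and let $\bar x_i=x_i/|x_i|$. Ghorbani et al. (2021, Proposition 3) show that
$$
E\|(Q_m(\bar x_i^\top\bar x_j))_{i,j}-I\|\to0
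$$
whenever $n\le d^{m-\varepsilon}$ for a fixed $\varepsilon>0$. Each $Q_j$ is a positive semidefinite kernel, and $t^m=\sum_{j\le m}a_jQ_j(t)$ with $a_j\ge0$ and $a_m\to1$. Combining these facts with (a) proves (c). ∎

Write $\mu(d\theta)=e^{-V(\theta)}d\theta$ on $\Theta$. By (S2), $\mathcal I=J^\top J$ satisfies $cnI\preceq\mathcal I\preceq CnI$ there.

**Lemma S4.** *There is an event $\mathcal E$, of probability tending to one, on which the conclusions of Lemma S3 hold and:*

*(a) $\mu(|\delta|>C_0r)\le e^{-p}$ for a constant $C_0$;*

*(b) $|\nabla^jV[v,\cdot,\dots,\cdot]|\le Cn^{j/2}|v|$ on $\Theta$, for all $v$ and $2\le j\le m$.*

*Moreover, for every nonrandom measurable $\Upsilon\ge0$ and every $i$,*
$$
E\{1_{\mathcal E}\,E_\mu\Upsilon(\theta,x_i)\}\le C\sup_{\theta\in\Theta}E\,\Upsilon(\theta,x).\tag{S3}
$$

*Proof.* (a) Given the design, $Z(\theta)=z^{*\top}\{f(\theta)-f(\theta^*)\}$ is a Gaussian process with increment variance at most $Cn|\theta-\theta'|^2$. Apply the Sudakov–Fernique inequality and Gaussian concentration at dyadic radii. With probability tending to one,
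$$
|Z(\theta)|\le C\sqrt{np}\,\max(|\delta|,r)\quad\text{on }\Theta .
$$
The log-likelihood ratio is then at least $-Cp$ for $|\delta|\le r$, and at most $-cn|\delta|^2$ for $|\delta|\ge Cr$. The determinant factor in (3) varies by at most $C^p$, and the ball of radius $r$ has volume at least $n^{-p/2}$. Hence
$$
\mu(|\delta|>C_0r)\le C^pn^{p/2}\int_{|\delta|>C_0r}e^{-cn|\delta|^2}d\delta\le C^pe^{-cC_0^2p/2}.
$$
Take $C_0$ large.

(b) Let $v,v'$ be unit vectors. The likelihood contributes at most $C\sum_i(1+|z_i^*|)|vx_i||v'x_i|\le Cn$ to $|\partial_v\partial_{v'}V|$. For the determinant,
$$
\partial_v\partial_{v'}\log\det\mathcal I=\operatorname{tr}(\mathcal I^{-1}\partial_v\partial_{v'}\mathcal I)-\operatorname{tr}(\mathcal I^{-1}\partial_v\mathcal I\,\mathcal I^{-1}\partial_{v'}\mathcal I).
$$
The trace norm of $\partial_v\partial_{v'}\mathcal I$ is at most $Cd\sum_i|vx_i||v'x_i|\le Cdn$. Also $|\partial_v\mathcal I|\le2\|J\||\partial_vJ|\le Cn\sqrt d$. The displayed expression is therefore $O(d)$, and $\|\nabla^2V\|\le Cn$.

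The same estimates hold at complex points $\theta+\gamma$ with $\max_i|\gamma x_i|\le c$. Indeed, $J$ changes there by at most a small multiple of $\sqrt n$ in operator norm, so $\|\mathcal I^{-1}\|\le C/n$ persists. Cauchy's inequality yields
$$
|\nabla^jV[v,\cdot,\gamma_1,\dots,\gamma_{j-2}]|\le Cn\prod_l\max_i|\gamma_lx_i| .
$$
Square this and average over independent standard Gaussian $\gamma_l$. The result is
$$
|\nabla^jV[v,\cdot,\dots,\cdot]|^2\le Cn^2(d\log n)^{j-2}\le Cn^j .
$$

For (S3), let $\mu_{-i}$ be (3) computed without observation $i$, or the uniform law on $\Theta$ if that is undefined. On $\mathcal E$, deleting row $J_i$ multiplies $\det\mathcal I$ by $1-J_i\mathcal I^{-1}J_i^\top\in[1/2,1]$. Since $f_i$ is bounded, the $i$th likelihood factor varies over $\Theta$ by a factor of at most $e^{C(1+|z_i^*|)}$. Thus $\mu\le2e^{C(1+|z_i^*|)}\mu_{-i}$ on $\mathcal E$. Now (S3) follows because $\mu_{-i}$, $x_i$ and $z_i^*$ are independent. ∎

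### §4 The Lower Bounds

We work on $\mathcal E$. In this section, derivatives in $\theta$ are taken only in the $p_\tau=q_\tau d$ coordinates of $\theta_\tau$. The adjoint of $\partial_a$ in $L^2(\mu)$ is $D_a=-\partial_a+\partial_aV$. For a tensor field $T$, define
$$
DT=\sum_aD_aT_{\cdots a},\qquad [T]_j^2=\sum_{l=0}^jn^{j-l}E_\mu|\nabla^lT|^2 .
$$

**Lemma S5.** *If $T$ is smooth and compactly supported in the interior of $\Theta$, then $[DT]_j\le C[T]_{j+1}$ for $0\le j<m$.*

*Proof.* The relation $\partial_bD_a-D_a\partial_b=\partial_a\partial_bV$ gives, for a vector field $Y$, the Bochner identity
$$
E_\mu(DY)^2=E_\mu\Big\{\sum_{a,b}\partial_aY_b\,\partial_bY_a+Y^\top(\nabla^2V)Y\Big\}.
$$
Applying it componentwise gives $E_\mu|DT|^2\le E_\mu|\nabla T|^2+CnE_\mu|T|^2$.

By Leibniz's rule, $\nabla^lDT$ is the sum of $D\nabla^lT$ and boundedly many terms that contract $\nabla^{k+1}V$ with $\nabla^{l-k}T$ in one index, $1\le k\le l$. By Lemma S4(b), each such term has squared norm at most $Cn^{k+1}|\nabla^{l-k}T|^2$. Multiply by $n^{j-l}$ and sum over $l$. ∎

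**Proof of Theorem 1(ii).** By uniform approximation, it suffices to consider smooth $g_i$. Regard $G$ as a function of $\theta$ through $z(\theta)$, and let $F=G-\theta$ and $u_i=\theta_\tau x_i$.

*Step 1: a differential equation.* Define $M_i=\sum_j(\Omega^{-1})_{ij}x_j^{\otimes m}$. Then
$$
\langle M_i,x_j^{\otimes m}\rangle=1_{i=j},\qquad \langle M_i,M_j\rangle=(\Omega^{-1})_{ij}.
$$
For a coordinate $a=(k,l)$ of $\theta_\tau$, put
$$
T^a=\sum_{i:t_i=1}x_{il}\,B_k(u_i)\otimes M_i .
$$
For fixed $\theta_c$, the control observations contribute a constant to $G_a$. Each treated observation contributes a function $h_i(u_i)$ of the type in Lemma S2. Hence $\nabla^mG_a=\sum_{i:t_i=1}\nabla^mh_i(u_i)\otimes x_i^{\otimes m}$, and
$$
\langle T^a,\nabla^mG_a\rangle=\sum_{i:t_i=1}x_{il}\,\partial_kh_i(u_i)=\partial_aG_a .
$$
Since $\nabla^m\theta_a=0$, it follows that
$$
\langle T^a,\nabla^mF_a\rangle-\partial_aF_a=1\tag{S4}
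$$
wherever all $\kappa(u_i)\ne0$. The coefficients of (S4) do not depend on the $g_i$.

*Step 2: the size of the coefficients.* Let $\Xi=n^{-1}\sum_iE_\mu|\kappa(u_i)|^{-2m-2}$. For $\theta\in\Theta$, the Gaussian vector $\theta_\tau x$ has density at most $Ce^{-c|u|^2}$. By (S3) and Lemma S2(c), $E(1_{\mathcal E}\Xi)\le C$.

For any tensors $Y_i$ of a common shape, $|\sum_iY_i\otimes M_i|^2\le\|\Omega^{-1}\|\sum_i|Y_i|^2$. Lemmas S2(b) and S3 therefore give
$$
\sum_a|\nabla^jT^a|^2\le Cd^{1+j-m}\sum_i|\kappa(u_i)|^{-2m-2},\qquad 0\le j\le m .
$$
Let $\chi\in[0,1]$ be a fixed smooth function of $|\delta|^2$, equal to one for $|\delta|\le\rho/2$ and to zero for $|\delta|\ge3\rho/4$. Then $|\nabla^j\chi|\le Cp^{j/2}$, and $E_\mu\chi\ge1/2$ by Lemma S4(a). Since $d\le p\le n$,
$$
\sum_a[\chi T^a]_m^2\le C\,\Xi\,n^{m+1}d^{1-m},\qquad \sum_aE_\mu(D_a\chi)^2\le Cnp .\tag{S5}
$$

*Step 3: integration by parts.* Let $\vartheta\in[0,1]$ be smooth, zero on the unit ball and one outside the ball of radius two. Put $\chi_\varepsilon=\chi\prod_i\vartheta(\kappa(u_i)/\varepsilon)$. Multiply (S4) by $\chi_\varepsilon$, integrate, and sum over $a$:
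$$
p_\tau E_\mu\chi_\varepsilon=\sum_aE_\mu\big[F_a\{D^m(\chi_\varepsilon T^a)-D_a\chi_\varepsilon\}\big].
$$
By the Cauchy–Schwarz inequality and Lemma S5,
$$
(p_\tau E_\mu\chi_\varepsilon)^2\le C\,E_\mu|F|^2\sum_a\{[\chi_\varepsilon T^a]_m^2+E_\mu(D_a\chi_\varepsilon)^2\}.
$$
For fixed data, the derivatives of $\chi_\varepsilon$ and $\chi_\varepsilon T^a$ up to order $m$ are bounded by a multiple of $\max_i|\kappa(u_i)|^{-m-1}$, uniformly in $\varepsilon\le1$. This function is in $L^2(\mu)$ when $\Xi<\infty$. Let $\varepsilon\to0$ by dominated convergence and use (S5):
$$
E_\mu|F|^2\ge\frac{cp^2}{\Xi\,n^{m+1}d^{1-m}+np}\ge\frac{c}{1+\Xi}\Big(\frac pn\Big)^{m+1}.
$$
Markov's inequality for $\Xi$ completes the proof. ∎

**Proof of the lower bound in Theorem 2.** By (S2), the fitting energy is at least $cn|F|^2$. In view of Theorem 1(ii), it suffices to show that
$$
\sum_iE_\mu|g_i-G|^2\ge cp^2\quad\text{whenever}\quad nE_\mu|F|^2\le c_1p,
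$$
for a small constant $c_1$. We may again take the $g_i$ smooth.

Write $\operatorname{div}G=\sum_a\partial_aG_a$. Integration by parts and (S5) give
$$
E_\mu(\chi\operatorname{div}G)\ge p_\tau/2-C(np\,E_\mu|F|^2)^{1/2}\ge p_\tau/4 .
$$
Each $g_i$ depends on $\theta_\tau$ only through $\theta_\tau x_i$, so it varies in only $q_\tau$ orthonormal directions. Integrating by parts in those directions gives
$$
E_\mu(\chi\operatorname{div}g_i)\le q_\tau+C(nE_\mu|g_i-\theta|^2)^{1/2}.
$$
Averaging over $i$ yields $\sum_iE_\mu|g_i-\theta|^2\ge cp^2$. The claim follows from the identity
$$
\sum_i|g_i-G|^2=\sum_i|g_i-\theta|^2-n|F|^2 .\qquad∎
$$

### §5 The Upper Bounds

**Proof of Theorem 1(i).** We first build an inverse for the population average. We then correct its sampling error in batches, in the manner of sequential Monte Carlo (Halton, 1962).

*Step 1: a population inverse.* Consider
$$
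\psi(\xi,a)=\sum_{j=1}^mk_j(\xi)\{\varphi_1(\Sigma_0^{1/2}\xi+a)-\varphi_1(\Sigma_0^{1/2}\xi)\}^j,
$$
with bounded continuous $k_j:\mathbb R^q\to\mathbb R^q$. Let $\psi_\alpha(\xi)$ be its Taylor coefficients in $a$ at zero. For every polynomial $P$ of degree at most $m+1$, we require
$$
E\{P(\xi)\psi_\alpha(\xi)\}=\begin{cases}\alpha\,EP(\xi),&|\alpha|=1,\\0,&2\le|\alpha|\le m.\end{cases}
$$
For $|\alpha|=j$, the coefficient $\psi_\alpha$ equals $(j!/\alpha!)k_j\ell^\alpha$ plus terms involving $k_1,\dots,k_{j-1}$. By Lemma S1, the moments $E(k_j\ell^\alpha\xi^\beta)$ in question can be prescribed arbitrarily. We can therefore choose the $k_j$ successively, independently of $n$ and $\rho$.

Given $x'$, each $(\delta x)^\alpha x_l$ is a polynomial in $\xi$ of degree at most $m+1$. With $\psi^\delta(x)=\psi(\xi,\delta x)$, Taylor's theorem gives
$$
|E\{\psi^\delta(x)x^\top\}-\delta|\le C\sup_{|v|=1}E\{|vx||\delta x|^{m+1}\}\le C|\delta|^{m+1}.\tag{S6}
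$$

*Step 2: projection.* Let $\mathcal B$ be the span of the monomials $\xi^\beta$ and the components of $\xi^\beta\psi_\alpha(\xi)$, for $|\alpha|,|\beta|<m$. Let $\Phi(x)$ list the products of an orthonormal basis of $\mathcal B$ with the normalized Hermite polynomials in $x'$ of degree less than $m$. Then $E\Phi\Phi^\top=I$, and $\Phi$ has $O(d^{m-1})$ entries.

The span of $\Phi$ contains the coordinates of $x$. It also contains the components of the degree-$(m-1)$ Taylor polynomial of $\psi(\xi,a)$, evaluated at $a=\delta x$. Write
$$
\psi^\delta=\beta_\delta\Phi+H_\delta,\qquad EH_\delta\Phi^\top=0,\qquad |\beta_\delta|\le C .
$$

The Taylor remainder $\tilde\psi$ satisfies $|\nabla_a^j\tilde\psi|\le C|a|^{m-j}$ for $j\le m$. Partition $\delta=(\delta_1,\delta_2)$ like $x$. By Gaussian integration by parts, the projection of $\tilde\psi(\xi,\delta x)$ on the span of $\Phi$ is
$$
\sum_b b(\xi)\sum_{j<m}\frac1{j!}\big\langle E(b\,\nabla_a^j\tilde\psi),\ \delta_2^{\otimes j}\mathrm{He}_j(x')\big\rangle .
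$$
Here $b$ runs over the basis of $\mathcal B$ and $\mathrm{He}_j$ is the Hermite tensor, for which $|\delta_2^{\otimes j}\mathrm{He}_j(x')|\le C(|\delta_2x'|+|\delta|)^j$.

Put $R=C_0r$ and $\lambda=\log n$. Since $H_\delta$ is the remainder minus its projection,
$$
|H_\delta(x)|\le CR^m\lambda^{2m}\quad\text{if } |\delta|\le R,\ |\xi|\le\lambda,\ |\delta x|\le2R\lambda .\tag{S7}
$$

*Step 3: the network.* Split the sample into a fixed number $K$ of nearly equal batches, of sizes $n_s$. Let $P_s$ denote the average over batch $s$. Put $\omega=t/e(x)$ and
$$
\hat\Sigma_s=P_s(\omega\Phi\Phi^\top),\qquad \Lambda_1=E\Phi x^\top,\qquad \Lambda_{s+1}=(I-\hat\Sigma_s)\Lambda_s .
$$
Then $\Phi^\top\Lambda_1=x^\top$ and $\|\Lambda_1\|=1$.

Rudelson's inequality (Vershynin, 2012, Theorem 5.48) gives
$$
E\|\hat\Sigma_s-I\|\le C\max(\sqrt\nu,\nu),\qquad \nu=\frac{\log n}{n_s}\,E\max_i\omega_i|\Phi(x_i)|^2 .
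$$
Every fixed moment of the entries of $\Phi$ is uniformly bounded, so $\nu\le d^{m-1}n^{-1+o(1)}$. As $(m-1)\zeta<1$, we have $\max_s\|\hat\Sigma_s-I\|\le n^{-c}$ with probability tending to one, where $c$ does not depend on $K$. On that event, $\|\Lambda_{s+1}\|\le n^{-cs}$.

For $i$ in batch $s$, define
$$
g_i(z_i)=\theta^*+\frac n{n_s}\,\omega_i\sum_{j=1}^mk_j(\xi_i)\{y_i-\sigma z_i-f_i(\theta^*)\}^j\,\Phi(x_i)^\top\Lambda_s .
$$
At $z=z(\theta)$, this gives $G=\theta^*+\sum_sP_s(\omega\psi^\delta\Phi^\top\Lambda_s)$. Since $\sum_s\hat\Sigma_s\Lambda_s=\Lambda_1-\Lambda_{K+1}$,
$$
G-\theta=\{E\psi^\delta x^\top-\delta\}-\beta_\delta\Lambda_{K+1}+\sum_sP_s(\omega H_\delta\Phi^\top\Lambda_s).\tag{S8}
$$

*Step 4: a uniform bound.* Let $h_\delta:\mathbb R^d\to\mathbb R^q$ be a family indexed by a ball of radius at most one. Suppose it is bounded by $\bar h$ and Lipschitz in $\delta$ with constant $\{n(1+|x|)\}^C$. For fixed $\Lambda$ with $\|\Lambda\|\le1$,
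$$
E\sup_\delta|(P_s-E)(\omega h_\delta\Phi^\top\Lambda)|\le C\bar h\,r\sqrt\lambda+n^{-m}.\tag{S9}
$$
To see this, symmetrize and pair the sum with a unit $v\in\mathbb R^{q\times d}$. Given the data, the resulting Rademacher average is sub-Gaussian with variance proxy $C\bar h^2\|\hat\Sigma_s\|/n$. Take the maximum over a $1/2$-net for $v$ and an $n^{-C'}$-net for $\delta$. Their product has log-cardinality $O(p\lambda)$, and the expected discretization error is at most $n^{-m}$ for large $C'$. This proves (S9).

Apply (S9), conditionally on the earlier batches, to the family
$$
\tilde H_\delta=H_\delta\,1_{|\xi|\le\lambda}\,\min\{1,(2-|\delta x|/(R\lambda))_+\},\qquad|\delta|\le R ,
$$
which is bounded by (S7). By orthogonality, Bessel's inequality and Gaussian tails,
$$
|E\,\omega\tilde H_\delta\Phi^\top\Lambda|\le(E|\tilde H_\delta-H_\delta|^2)^{1/2}\le Ce^{-c\lambda^2}.
$$

Let $\Theta_0=\{|\delta|\le R,\ \max_i|\delta x_i|\le R\lambda\}$. With probability tending to one, $\max_i|\xi_i|\le\lambda$. Then $\tilde H_\delta=H_\delta$ on the sample for all $\theta\in\Theta_0$. For large $K$, (S6)–(S9) give
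$$
\sup_{\Theta_0}|G-\theta|=O_P(r^{m+1}\lambda^{2m+1}).
$$

*Step 5: the rest of $\Theta$.* By Lemma S4(a) and (S3),
$$
\mu(\Theta\setminus\Theta_0)\le e^{-p}+O_P(ne^{-c\lambda^2}).
$$
By (S6), and (S9) with $h_\delta=\psi^\delta$, the first batch contributes $\delta+O(\rho^{m+1})+o_P(1)$ to $G-\theta^*$, uniformly on $\Theta$. Each later batch contributes at most $C\|\hat\Sigma_s\|^{1/2}\|\Lambda_s\|=o_P(1)$. For small $\rho$, therefore, $\sup_\Theta|G-\theta|\le\rho/2$ with probability tending to one. Integrating over $\Theta_0$ and its complement finishes the proof. ∎

**Proof of the upper bound in Theorem 2.** By Step 5, the network just constructed satisfies the constraint. By (S2), its mean fitting energy is at most $n(p/n)^{m+1}\lambda^C$. Its penalty satisfies
$$
\sum_i|g_i-G|^2\le\sum_i|g_i-\theta^*|^2\le Cnd\max_i|\psi^\delta(x_i)|^2 .
$$
This is at most $Cp^2\lambda^2$ on $\Theta_0$ and at most $Cnd$ elsewhere. The constant network $g_i\equiv\theta^*$ has no penalty, and its mean energy is at most $Cp$ by Lemma S4(a). Use the better of the two.

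Finally, $a_n(0)\asymp n^{1-(1-\zeta)(m+1)}$. The exponent is negative for $\zeta<1/2$ and equals $3\zeta-2$ for $\zeta\ge1/2$. The lower bound applies throughout $[2/3,1)$, which gives the stated threshold. ∎

**Proof of Proposition 1.** At $z=z(\theta)$,
$$
\theta^{(s+1)}-\theta=(J_*^\top J_*)^{-1}J_*^\top\{f(\theta)-f(\theta^{(s)})-J_*(\theta-\theta^{(s)})\}.
$$
By (S1) and induction, for small $\rho$ the error at least halves at each step, and the iterates stay within $2|\delta|$ of $\theta^*$. For $|\delta|\le C_0r$, the contraction factor is at most $Cr^{1/4}$. By (S2) and Lemma S4(a), the mean fitting energy is at most $Cpr^{K/2}+Cne^{-p}$. This tends to zero when $K>4\zeta/(1-\zeta)$. ∎
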